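# Prediction with Expert Advice: Quantile Regret and General Payoffs

Claude

*Autonomous unpublished manuscript*

Drenska and Kohn attached a nonlinear PDE to prediction with $n$ experts for a broad class of payoffs. The class contains quantile regret, the shortfall against the $k$th best expert. We give one formula for the value of the game and the solution of the PDE, valid for every such payoff, convex or not. When the experts start level, its error is independent of $n$, and a single explicit strategy that knows neither the payoff nor the horizon is optimal to the same accuracy. This strategy attains the optimal constant for all quantiles at all times. We also determine the second-order term of the minimax quantile regret when the quantile, the horizon, or both are unknown.

## 1 Introduction

A player repeatedly distributes her trust among $n$ experts, whose gains are set by an adversarial market. She is usually compared with the best expert. When $n$ is large it is often more meaningful to compare her with the top $\varepsilon$ fraction, and she may know neither the relevant $\varepsilon$ nor the length of the game.

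The PDE of Drenska and Kohn [1] accommodates such benchmarks, since its payoff $\varphi$ need only be monotone, symmetric, and equivariant under translation. We ask what the value of the game is for these payoffs, and how much the player must know in order to attain it. There are three answers.

**One strategy.** An explicit strategy keeps the regret against the $k$th best expert below
$$\sqrt{\tfrac t2\ln\tfrac nk}+\sqrt t\qquad\text{for all }t\text{ and all }k.$$

**Every payoff.** If $T\ge(\ln n)^{3/2}$, the $T$-round game has value
$$\varphi(Q_1,\dots,Q_n)+O(\sqrt T),\qquad Q_k=\sqrt{\tfrac T2\ln\tfrac nk},$$
with an absolute constant in the error. So the strategy above is optimal for all payoffs at once, to this accuracy. The formula extends to arbitrary starting points and to the PDE.

**The cost of ignorance.** Put $L=\ln(1/\varepsilon)$. The minimax regret against the top $\varepsilon$ fraction is
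$$\sqrt{\tfrac t2\big(L+a\ln L+O(\ln\ln L)\big)},$$
where $a$ is given by the following table. Section 2.3 defines the four problems.

| | horizon known | horizon unknown |
|---|---|---|
| quantile known | $-1/2$ | $1$ |
| quantile unknown | $1/2$ | $1$ |

The upper left entry follows from classical arguments; the other three are the contribution. To this order, a player who does not know the horizon gains nothing from learning the quantile.

We now place these results in the literature. Work on exact solutions has concentrated on the payoff $\max_i x_i$. It covers two experts [2], three [3], four [4], and recently five [5, 6]; see [7] for larger $n$ and [8] for bounds derived from the PDE.

Quantile regret was introduced by Chaudhuri, Freund and Hsu [9]. Exponential weights tuned to $\varepsilon$ and $T$ achieve $\sqrt{TL/2}$, and Negrea et al. [10] showed that this leading term cannot be improved. Strategies that need no tuning were developed in [10–14], among others. The best leading term we know of that holds for all quantiles and all times is $\sqrt{2tL}$ [13, 14], which is twice the lower bound. For a known horizon, aggregating over learning rates recovers the right leading term, at an extra cost of order $\sqrt{T\ln L}$.

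For the best expert alone, the effect of an unknown horizon on the leading constant is a well-known question [13, 15]. We claim no priority for that special case.

Section 2 formulates the problems, Section 3 gives heuristics, and Section 4 lists the known estimates we use. Section 5 constructs the strategy. Section 6 treats general payoffs and Section 7 proves the table. Section 8 finds the exact value of the PDE solution at the origin for the median.

## 2 Notation and Formulation

### 2.1 Notation

In round $t$ the player chooses a probability vector $\alpha^t$ and the market chooses gains $v^t\in\{0,1\}^n$. The regret vector becomes
$$x^t=x^{t-1}+v^t-(\alpha^t\cdot v^t)\vec1 .$$
Unless stated otherwise, $x^0=0$. We write $x_{(1)}\ge\dots\ge x_{(n)}$ for the ordered coordinates, and
$$\sigma_t=\sqrt t/2 .$$
The letters $C,c$ denote positive absolute constants. The standard normal tail is $\bar\Phi$, and $z(\varepsilon)$ is defined by $\bar\Phi(z(\varepsilon))=\varepsilon$.

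A payoff $\varphi:\mathbb R^n\to\mathbb R$ is *admissible* if it is symmetric, nondecreasing in each variable, and satisfies $\varphi(x+s\vec1)=\varphi(x)+s$. These properties imply
$$\varphi(x)\le\varphi(y)+\max_k\,(x_{(k)}-y_{(k)}).\tag{2.1}$$
In particular $\varphi$ is Lipschitz, so this is exactly the class considered in [1].

### 2.2 The Finite Horizon Problem

The value with $T$ rounds remaining is defined by $W_0=\varphi$ and
$$W_T(x)=\min_\alpha\max_v\,\big[W_{T-1}(x+v)-\alpha\cdot v\big].\tag{2.2}$$
Each $W_T$ is admissible. In [1] the player samples an expert from $\alpha$, which gives the same recursion by the translation property. Playing the minimizers in (2.2) ensures $\varphi(x^T)\le W_T(x^0)$ for every sequence of gains.

Let $w$ be the viscosity solution of at most linear growth of
$$w_\tau=\tfrac12\max_{v\in\{0,1\}^n}\langle D^2w\,v,v\rangle,\qquad w(0,\cdot)=\varphi,\tag{2.3}$$
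where $\tau$ is the time remaining. The convergence theorem of [1] states that
$$w(\tau,x)=\lim_{T\to\infty}\rho\,W^{\rho}_T(x/\rho),\qquad\rho=\sqrt{\tau/T},\tag{2.4}$$
where $W^\rho_T$ is the value for the admissible payoff $\varphi(\rho\,\cdot)/\rho$.

### 2.3 The Four Quantile Problems

Consider the guarantee
$$x^t_{(\lceil\varepsilon'n\rceil)}\le\sigma_t\,\big(z(\varepsilon')+\delta\big)\quad\text{for every sequence of gains}.\tag{2.5}$$
The term $\sigma_tz(\varepsilon')$ is what independent coin tosses produce when $t$ and $n$ are large. We measure the margin $\delta$ that the player needs on top of it.

For $j=1,\dots,4$, let $P_j(\varepsilon)$ be the infimum of those $\delta$ for which, given any $n$ and $T$, some strategy satisfies (2.5) in the following range.

1. $\varepsilon'=\varepsilon$ and $t=T$.
2. All $\varepsilon'\in(0,\varepsilon]$ and $t=T$.
3. $\varepsilon'=\varepsilon$ and all $t\ge1$.
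4. All $\varepsilon'\in(0,\varepsilon]$ and all $t\ge1$.

### 2.4 Fair Strategies

A randomized market defines the martingale $M^t=\sum_{s\le t}(v^s-\mathbf E[v^s\mid\text{past}])$. Call the market *fair* if all these conditional means equal $\frac12\vec1$. The next lemma is a form of the reduction to balanced strategies in [1, 3].

**Lemma 1.** *Let $\varphi$ be admissible.*

*(i) $W_T(x)\le\sup\mathbf E\,\varphi(x+M^T)$, where the supremum is over all randomized markets.*

*(ii) Against a fair market, every player's strategy satisfies $\mathbf E\,\varphi(x^\theta)=\mathbf E\,\varphi(x^0+M^\theta)$ at every bounded stopping time $\theta$. In particular $W_T(x)\ge\mathbf E\,\varphi(x+M^T)$.*

*Proof.* By the minimax theorem and monotonicity,
$$W_T(x)=\max_p\big[\mathbf E_pW_{T-1}(x+v)-\max_i\mathbf E_pv_i\big]\le\max_p\mathbf E_pW_{T-1}(x+v-\mathbf E_pv),$$
where $p$ ranges over laws on $\{0,1\}^n$. Iteration gives (i). For (ii), the vectors $x^t$ and $x^0+M^t$ differ by $\vec1$ times the centered martingale $\sum_{s\le t}(\alpha^s\cdot v^s-\frac12)$. ∎

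## 3 Heuristic Derivations

Nothing in this section is used in the proofs.

### 3.1 From $n$ Dimensions to One

Given a convex function $\psi(t,\cdot)$ of one variable, with $t$ the elapsed time, set
$$U(t,x)=\inf_y\Big[y+\frac1n\sum_i\psi(t,x_i-y)\Big].$$
This function has the translation property. Hence $\langle D^2U\,v,v\rangle$ is unchanged when $v$ is replaced by $v-\frac12\vec1$, whose entries are $\pm\frac12$. Freezing the optimal $y$ bounds $D^2U$ by a diagonal matrix, so
$$U_t+\tfrac12\max_v\langle D^2U\,v,v\rangle\le\frac1n\sum_i\big(\psi_t+\tfrac18\psi_{xx}\big)(t,x_i-y).$$
Supersolutions of a one-dimensional backward heat equation thus give supersolutions of the $n$-dimensional problem. A self-similar choice of $\psi$ serves every horizon.

### 3.2 The Second-Order Terms

Giving the market $K$ independent attempts should act like replacing $\varepsilon$ by $\varepsilon/K$. This raises $z(\varepsilon)$ by about $(\ln K)/z(\varepsilon)$.

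If the quantile is unknown, there are about $L$ scales $e^{-j}\varepsilon$ at which the market can try. If the horizon is unknown, there are about $L$ nearly independent moments between $t$ and $2t$ at which it can stop.

An unknown horizon also offers a further opportunity. Near time $t/L$ the market can stake a whole team of experts on one random walk, and stop at once if the bet fails. Regret scales like $\sqrt t$, so a failure costs $\sqrt L$ times less than a success earns. We therefore expect $K\approx L$ for an unknown quantile and $K\approx L^{3/2}$ for an unknown horizon.

### 3.3 Comparison with Earlier Potentials

Our self-similar function is the confluent hypergeometric potential that Harvey, Liaw, Perkins and Randhawa [15] used for two experts. It is applied to quantile and comparator-dependent regret in [13, 14]. Evaluating it directly on the regrets means allowing for increments of size $1$. The shift $y$ reduces the effective size to $\frac12$, and this removes the factor of two.

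The infimum over $y$ is the optimized certainty equivalent of Ben-Tal and Teboulle [16]. It is dual to following a regularized leader, as in [10]. The centering of $v$ appears in [8]. The use of finite differences of a potential as weights goes back to Cover [2].

## 4 Review of Known Results about Tails

Hoeffding's lemma says that a centered random variable $\xi$ with values in an interval of length $1$ satisfies
$$\mathbf Ee^{\eta\xi}\le e^{\eta^2/8}\qquad(\eta\in\mathbb R).\tag{4.1}$$
For any market, each coordinate of $M$ has increments in predictable intervals of length $1$. Every such martingale satisfies, for $s\ge0$,
$$\mathbf P(M^T_i\ge\sigma_Ts)\le e^{-s^2/2},\qquad\mathbf P(M_i^T\ge\sigma_Ts)\le6\,\bar\Phi(s).\tag{4.2}$$
The first bound follows from (4.1). The second is due to Pinelis [17], whose constant is $5!(e/5)^5<6$.

For $y>0$, the Mills ratio inequalities read
$$y\le-(\ln\bar\Phi)'(y)\le y+1/y.\tag{4.3}$$
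They imply that $\bar\Phi(y)e^{y^2/2}$ is decreasing, that $\int_y^\infty\bar\Phi\le\bar\Phi(y)/y$, and that $\bar\Phi(y)\ge e^{-y^2/2}/(6y)$ for $y\ge1$.

Let $\mu_J$ be the expected maximum of $J$ independent standard normal variables. As $L=\ln(1/\varepsilon)$ and $J$ tend to infinity,
$$z(\varepsilon)^2=2L-\ln L+O(1),\qquad\mu_J^2=2\ln J-\ln\ln J+O(1).\tag{4.4}$$

We also use two standard inequalities. By Harris's inequality, increasing events of independent coins are positively correlated. By Gaussian concentration, a $1$-Lipschitz function of independent standard normals exceeds its median by $s$ with probability at most $e^{-s^2/2}$.

## 5 The Player's Strategy

### 5.1 The Potential

Define $g$ by
$$g''(y)=e^{y^2/2},\qquad g(0)=-1,\qquad g'(0)=0,$$
and let $h$ be the inverse of $g'$ on $[0,\infty)$. For $t\ge1$ put
$$\psi(t,x)=\sigma_t\,g(x_+/\sigma_t).$$
This function is convex and nondecreasing in $x$.

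**Lemma 2.** *Let $\xi$ be centered, with values in an interval of length $1$. Then $\mathbf E\,\psi(1,\xi)\le0$, and*
$$\mathbf E\,\psi(t,x+\xi)\le\psi(t-1,x)\qquad(t\ge2,\ x\in\mathbb R).$$

*Proof.* Let $\Psi(t,x)=\sigma_tg(x/\sigma_t)$. Then
$$\Psi(t,x)=\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-\eta^2t/8}\cosh(\eta x)-1}{\eta^2}\,d\eta .$$
Indeed, both sides are even in $x$, equal $-\sigma_t$ at $x=0$, and have second derivative $\sigma_t^{-1}e^{x^2/(2\sigma_t^2)}$. Applying (4.1) under the integral proves both assertions for $\Psi$.

Since $\psi(t,x)=\min_{x'\ge x}\Psi(t,x')$, we get $\mathbf E\psi(1,\xi)\le0$ and
$$\mathbf E\psi(t,x+\xi)\le\mathbf E\Psi(t,x_++\xi)\le\Psi(t-1,x_+)=\psi(t-1,x).\qquad∎$$

### 5.2 The Regret Bound

Fix $\beta>0$ and a probability vector $\pi$ with positive entries. In round $t$, with $x=x^{t-1}$, the player uses
$$\alpha_i=\beta\pi_i\big[\psi(t,x_i+1-y)-\psi(t,x_i-y)\big],\tag{5.1}$$
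where $y$ is chosen so that $\sum_i\alpha_i=1$. The weights are nonnegative. Their sum decreases continuously from $\infty$ to $0$ as $y$ increases, so such a $y$ exists.

**Theorem 1.** *For any gains in $[0,1]^n$, any $t\ge1$, and any probability vector $q$, the strategy (5.1) satisfies*
$$q\cdot x^t\le\sigma_t\Big[\beta+\sum_iq_i\,h\Big(\frac{q_i}{\beta\pi_i}\Big)\Big].\tag{5.2}$$
*For $\beta=1$ this gives*
$$q\cdot x^t\le\sqrt{\tfrac t2\,\mathrm{KL}(q\|\pi)}+\tfrac32\sqrt t.\tag{5.3}$$
*If in addition $\pi$ is uniform, then*
$$x^t_{(k)}\le\sqrt{\tfrac t2\ln\tfrac nk}+\sqrt t\qquad(1\le k\le n).\tag{5.4}$$

*Proof.* Let
$$H_t(y;x)=y+\beta\sum_i\pi_i\psi(t,x_i-y),\qquad U_t(x)=\inf_yH_t(y;x).$$
We first show that $U_t(x^t)\le0$.

Fix a round $t$, take $x$ and $y$ as in (5.1), and write $H=H_t(\cdot\,;x)$. The normalization of $\alpha$ says that $H(y-1)=H(y)$. Convexity of $\psi$ on each interval $[x_i-y,x_i+1-y]$ gives $H_t(y;x+v)\le H(y)+\alpha\cdot v$. Since $U_t$ has the translation property,
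$$U_t(x^t)=U_t(x+v)-\alpha\cdot v\le H(y).$$

Now take any $y'\in\mathbb R$. If $y'\in[y-1,y]$, let $\xi$ be the centered variable for which $y'-\xi\in\{y-1,y\}$. Then $\mathbf EH(y'-\xi)=H(y)$. Otherwise let $\xi=0$; in this case $H(y')\ge H(y)$, because $H$ is convex and takes equal values at $y-1$ and $y$. In both cases
$$H(y)\le\mathbf EH(y'-\xi)=y'+\beta\sum_i\pi_i\,\mathbf E\psi(t,x_i-y'+\xi).$$
For $t\ge2$, Lemma 2 bounds the right side by $H_{t-1}(y';x)$. Taking the infimum over $y'$ gives $U_t(x^t)\le U_{t-1}(x^{t-1})$. For $t=1$ we have $x=0$, and the choice $y'=0$ gives $U_1(x^1)\le0$. Thus $U_t(x^t)\le0$ for all $t$.

For $r\ge0$ and $s\in\mathbb R$, the tangent line at $h(r)$ gives
$$g(s_+)\ge-1+r\,(s-h(r)).$$
Take $r=q_i/(\beta\pi_i)$ and $s=(x^t_i-y')/\sigma_t$, multiply by $\sigma_t\beta\pi_i$, and sum over $i$. The result is
$$H_t(y';x^t)\ge q\cdot x^t-\sigma_t\beta-\sigma_t\sum_iq_i\,h\big(q_i/(\beta\pi_i)\big)$$
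for every $y'$. This proves (5.2).

Finally, $g'(1+s)\ge e^{s^2/2}$ for $s\ge0$, so $h(r)\le1+\sqrt{2\ln_+r}$. Taking $q$ uniform on the best $k$ experts gives (5.4). For general $q$, the inequality $-r\ln r\le1/e$ gives $\sum_iq_i\ln_+(q_i/\pi_i)\le\mathrm{KL}(q\|\pi)+1/e$. Jensen's inequality and $2+\sqrt{2/e}<3$ then give (5.3). ∎

## 6 The Value for a General Payoff

### 6.1 Main Result

For $x\in\mathbb R^n$ and $\sigma>0$ define
$$N(\ell)=\sum_{i=1}^n\exp\Big(-\frac{(\ell-x_i)_+^2}{2\sigma^2}\Big),\qquad Q_k=\max\{\ell:N(\ell)\ge k\},$$
and write $Q(x,\sigma)=(Q_1,\dots,Q_n)$. Let $m(x,\sigma)$ be the number of intervals $[j\sigma,(j+1)\sigma)$, $j\in\mathbb Z$, that contain a coordinate of $x$. At $x=0$ we have $m=1$ and $Q_k=\sigma\sqrt{2\ln(n/k)}$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $n$, every admissible $\varphi$, every $x$, and every positive integer $T\ge(\ln n)^{3/2}$,*
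$$\big|W_T(x)-\varphi(Q(x,\sigma))\big|\le C\sigma\sqrt{\ln(1+m(x,\sigma))},\qquad\sigma=\sigma_T.$$
*The same estimate holds for the solution $w(\tau,x)$ of (2.3), for all $\tau>0$, with $\sigma=\sqrt\tau/2$.*

*Proof.* The estimate is uniform in $\varphi$ and compatible with scaling, so the statement for $w$ follows from (2.4). For the discrete statement we measure all positions in units of $\sigma$, and we use only integer levels $\ell$.

*Step 1: the upper bound.* Fix any market and let $X=x+M^T$. Let $a\ge1$. For a level $\ell$ such that $I_\ell=\{i:x_i<\ell\}$ is nonempty, put
$$N_1(\ell)=\sum_{i\in I_\ell}e^{-(\ell-x_i)^2/2},\qquad d_\ell=\ell-\max_{i\in I_\ell}x_i .$$
By (4.2), the number of $i\in I_\ell$ with $X_i\ge\ell+a$ has mean at most $e^{-a^2/2-ad_\ell}N_1(\ell)$. By Markov's inequality, it exceeds $N_1(\ell)$ with probability at most $e^{-a^2/2-ad_\ell}$.

If $\max_{i\in I_\ell}x_i\in[j,j+1)$, then $d_\ell\ge\ell-j-1\ge0$. Only $m$ values of $j$ occur, so $\sum_\ell e^{-ad_\ell}\le2m$. Hence, outside an event of probability at most $2me^{-a^2/2}$,
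$$\#\{i:X_i\ge\ell+a\}\le n-|I_\ell|+N_1(\ell)=N(\ell)\quad\text{for all }\ell.$$
For $\ell=\lfloor Q_k\rfloor+1$ we have $N(\ell)<k$, so $X_{(k)}\le Q_k+1+a$. Integrating this tail bound gives
$$\mathbf E\max_k(X_{(k)}-Q_k)\le C\sqrt{\ln(1+m)}.$$
Now apply (2.1) and Lemma 1(i).

*Step 2: a market for the lower bound.* We always have $W_T(x)\ge\varphi(x)$ and $Q_k\le x_{(k)}+\sqrt{2\ln n}$. If $T$ is bounded then so is $n$, and there is nothing more to prove. We therefore assume that $T$ exceeds a large absolute constant.

Take independent simple random walks $S_0,\dots,S_n$ with steps $\pm T^{-1/2}$. The centered gain of expert $i$ follows $S_i$ until that walk first reaches $(-\infty,-2]$. From then on it copies the increments of $S_0$. This market is fair.

Let $Y_i$ be the final value of the stopped walk $S_i$. The $Y_i$ are independent, and
$$Y_i\ge-3,\qquad M_i^T\ge Y_i-2\max_t|S_0(t)| .$$
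Doob's inequality gives $\mathbf E\max_t|S_0(t)|\le2$. By (2.1) and Lemma 1(ii), it suffices to show that
$$\mathbf E\max_k\big(Q_k-(x+Y)_{(k)}\big)\le C\sqrt{\ln(1+m)}.\tag{6.1}$$

*Step 3: the tail of $Y_i$.* We claim that for an absolute constant $C_1\ge3$,
$$\mathbf P(Y_i\ge s)\ge\tfrac12e^{-(s+C_1)^2/2}\qquad\text{for }-3\le s\le\sqrt{2\ln(2n)}.\tag{6.2}$$
After enlarging $C_1$, it suffices to treat $s\ge0$. The hypothesis on $T$ gives $(s+2)^3\le CT$. In particular $b=(s+2)/\sqrt T\le\frac12$.

Bias the signs of the steps to have mean $b$. By Chebyshev's inequality, $S_i(T)\in[s,s+4]$ with probability at least $\frac34$ under the biased law. The relative entropy of one step is at most $b^2/2+b^4$. On this event the logarithm of the likelihood ratio is therefore at most
$$T(b^2/2+b^4)+2\sqrt T\,\operatorname{artanh}b\le\tfrac12(s+2)^2+C(s+2).$$
So under the fair law, $\mathbf P(S_i(T)\ge s)\ge\frac34e^{-(s+C)^2/2}$.

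By Kolmogorov's inequality, the walk stays above $-2$ with probability at least $\frac34$. Both events are increasing, and Harris's inequality gives (6.2).

*Step 4: all ranks at once.* Let $a\ge C_1$ be an integer such that $K:=\frac14e^{(a-C_1)^2/2}\ge2$. Put
$$A_\ell=\{i:x_i<\ell-a+3\},\qquad N_2(\ell)=\sum_{i\in A_\ell}e^{-(\ell-x_i)^2/2}.$$
Then $N(\ell)\le n-|A_\ell|+N_2(\ell)$. Every $i\notin A_\ell$ satisfies $x_i+Y_i\ge\ell-a$. Let $B_\ell$ count the $i\in A_\ell$ that also satisfy it.

Suppose $N_2(\ell)\ge1$. The indices with $\ell-x_i>\sqrt{2\ln(2n)}$ contribute at most $\frac12$ to $N_2(\ell)$. For the other indices in $A_\ell$ we use (6.2) with $s=\ell-a-x_i$, noting that
$$(\ell-x_i)^2\ge(s+C_1)^2+(a-C_1)^2.$$
This yields $\mathbf EB_\ell\ge KN_2(\ell)$. Since $\operatorname{Var}B_\ell\le\mathbf EB_\ell$, Chebyshev's inequality gives
$$\mathbf P\big(B_\ell<N_2(\ell)\big)\le\frac4{KN_2(\ell)} .$$

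The levels with $A_\ell\ne\emptyset$ form $m$ runs, on each of which $A_\ell$ is constant. Within a run, $N_2(\ell+1)\le e^{-1/2}N_2(\ell)$. So the sum of $1/N_2(\ell)$ over the levels with $N_2(\ell)\ge1$ is at most $3m$.

Outside an event of probability at most $12m/K$, we thus have $B_\ell\ge\lfloor N_2(\ell)\rfloor$ for all $\ell$, and consequently
$$\#\{i:x_i+Y_i\ge\ell-a\}\ge\lfloor N(\ell)\rfloor\quad\text{for all }\ell.$$
Taking $\ell=\lfloor Q_k\rfloor$ gives $(x+Y)_{(k)}\ge Q_k-1-a$ for all $k$. Summing this tail bound over $a$ proves (6.1). ∎

### 6.2 Consequences of the Main Result

**Corollary 1.** *Let the player use (5.1) with $\beta=1$ and uniform $\pi$. For every $T\ge(\ln n)^{3/2}$, every admissible $\varphi$, and every sequence of gains,*
$$\varphi(x^T)\le W_T(0)+C\sqrt T .$$

*Proof.* By (5.4) and (2.1), $\varphi(x^T)\le\varphi(Q(0,\sigma_T))+\sqrt T$. Apply Theorem 2. ∎

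The market in Step 2 does not depend on $\varphi$ either. Thus one pair of strategies is a saddle point, up to $C\sqrt T$, for the entire class of payoffs in [1].

The factor $\sqrt{\ln(1+m)}$ in Theorem 2 is necessary. Spread the coordinates of $x$ so far apart that their order cannot change, and take $\varphi(y)=\max_k(y_{(k)}-x_{(k)})$. Then $m=n$, and $\varphi(Q)\to0$ as the spacing grows. But the game is the classical one with $n$ experts, whose value is of order $\sigma\sqrt{\ln n}$.

## 7 The Cost of an Unknown Quantile or Horizon

Throughout this section $\varepsilon$ is sufficiently small, $L=\ln(1/\varepsilon)$, and $z=z(\varepsilon)$. By (4.4), $L\le z^2\le2L$.

**Theorem 3.** *The margins of Section 2.3 satisfy*
$$0\le zP_1\le6,$$
$$\ln L-\tfrac32\ln\ln L-C\le zP_2\le\ln L+C,$$
$$\tfrac32\ln L-6\ln\ln L-C\le zP_3\le zP_4\le\tfrac32\ln L+C .$$

Squaring $z+P_j$ and using (4.4) gives the table in the introduction. The inequality $P_3\le P_4$ holds by definition. We prove the remaining bounds in the next three subsections.

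We write $\varepsilon_j=e^{-j}\varepsilon$ and $z_j=z(\varepsilon_j)$. Integrating (4.3) gives
$$z_j-z_{j-1}\le1/z,\qquad z_j^2\ge z^2+j.\tag{7.1}$$

### 7.1 The Upper Bounds

*Known horizon.* For any market put $X=M^T/\sigma_T$ and $D(s)=\frac1n\sum_i(X_i-s)_+$. For $s>0$, (4.2) and (4.3) give
$$X_{(\lceil\varepsilon'n\rceil)}\le s+D(s)/\varepsilon',\qquad\mathbf ED(s)\le6\bar\Phi(s)/s.\tag{7.2}$$
The first inequality is the classical device for dependent maxima [18], applied to a quantile. With $s=z$ and $\varepsilon'=\varepsilon$, Lemma 1(i) gives $P_1\le6/z$.

For $P_2$, let $\delta=(\ln L)/z$. When $\varepsilon'\in(\varepsilon_{j+1},\varepsilon_j]$, use (7.2) with $s=z_j+\delta$. Since $\bar\Phi(z_j+\delta)\le\varepsilon_je^{-z_j\delta}$,
$$\mathbf E\sup_{\varepsilon'\le\varepsilon}\big[X_{(\lceil\varepsilon'n\rceil)}-z(\varepsilon')\big]\le\delta+\frac{6e}z\sum_{j\ge0}L^{-z_j/z}.$$
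By (7.1), $z_j/z\ge\sqrt{1+j/(2L)}$. The sum is therefore at most $(2L+1)\sum_{i\ge1}L^{-\sqrt i}\le C$.

The payoff $\sup_{\varepsilon'\le\varepsilon}[x_{(\lceil\varepsilon'n\rceil)}-\sigma_Tz(\varepsilon')]$ is admissible. So Lemma 1(i) gives $zP_2\le\ln L+C$.

*Unknown horizon.* Use Theorem 1 with uniform $\pi$ and $\beta=1/z$. For all $t$ and $\varepsilon'$ it gives
$$x^t_{(\lceil\varepsilon'n\rceil)}\le\sigma_t\big[1/z+h(z/\varepsilon')\big].$$
Let $\varepsilon'\le\varepsilon$, $y=z(\varepsilon')\ge z$, and $\delta=(3\ln z+4)/z$. We claim that $h(z/\varepsilon')\le y+\delta$.

Since $g'(s)\ge(e^{s^2/2}-1)/s$ for $s>0$, we have
$$g'(y+\delta)\ge\frac{e^{y^2/2+y\delta}}{4y},\qquad\text{while}\qquad\frac z{\varepsilon'}\le6zy\,e^{y^2/2}.$$
It thus suffices that $e^{y\delta}/y^2\ge24z$. This holds at $y=z$, and the left side increases for $y\ge z$ because $z\delta\ge2$. The claim follows, and
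$$zP_4\le3\ln z+5\le\tfrac32\ln L+C.$$

### 7.2 The Lower Bound for an Unknown Quantile

The markets in this subsection and the next are fair, so Lemma 1(ii) applies. They inspect the random walks only at finitely many fixed times. We call $R$ rounds one unit of time, measure $M$ in units of $\sigma_R$, and let $R\to\infty$. Second moments stay bounded, and the decision boundaries have Gaussian measure zero. By the finite-dimensional central limit theorem, we may therefore compute expectations with standard Brownian motions.

Independent experts give $P_1\ge0$, because sample quantiles converge in mean as $n\to\infty$.

For $P_2$, let $J=\lfloor L/\ln L\rfloor$ and $s=\mu_J^2/z^2$. The experts move independently until time $1-s$. At that time, those with ranks in $(\varepsilon_jn,\varepsilon_{j-1}n]$ form team $j$, for $1\le j\le J$. From then until time $1$, the members of a team share one coin, and different teams use independent coins. The remaining experts continue independently.

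For large $n$, team $j$ has at least $\lceil\varepsilon_jn\rceil$ members. The position of its lowest member at time $1-s$ converges in mean to $\sqrt{1-s}\,z_{j-1}$. Hence, with independent standard normals $Z_j$,
$$P_2\ge\mathbf E\max_{1\le j\le J}\big[\sqrt{1-s}\,z_{j-1}+\sqrt s\,Z_j-z_j\big].$$
By (7.1), $z_j\le z(1+1/\ln L)$ for $j\le J$. Also $1-\sqrt{1-s}\le s(1+s)/2$ and $\mu_J^2\le2\ln L$. Therefore
$$zP_2\ge\mu_J^2-\tfrac12\mu_J^2(1+s)\Big(1+\frac1{\ln L}\Big)-1\ge\tfrac12\mu_J^2-C .$$
By (4.4), $\frac12\mu_J^2=\ln L-\frac32\ln\ln L+O(1)$, as required.

### 7.3 The Lower Bound for an Unknown Horizon

Take $n=\lfloor1/\varepsilon\rfloor$, so that the benchmark is the best expert. Split the experts into two teams, each of size at least $1/(3\varepsilon)$. Set
$$\Lambda=\ln z,\qquad d=\Lambda-3\ln\Lambda,\qquad a=\sqrt{2d},$$
and define $\lambda$ and $\gamma$ by
$$\bar\Phi(\lambda)=\varepsilon\Lambda^3/z^2,\qquad\gamma=\lambda+(d-4)/z .$$
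By (4.3), $z(\lambda-z)=2\Lambda-3\ln\Lambda+o(1)$. Thus
$$z(\gamma-z)=3\Lambda-6\ln\Lambda+O(1)=\tfrac32\ln L-6\ln\ln L+O(1).\tag{7.3}$$

We construct a fair market and a bounded stopping time $\theta\ge1$ such that
$$\mathbf E\big[\max_iM_i(\theta)-\gamma\sqrt\theta\,\big]>0.\tag{7.4}$$
By Lemma 1(ii), no player can then keep $\max_ix_i^t\le\gamma\sigma_t$ at all times. So $P_3\ge\gamma-z$, and (7.3) finishes the proof. We call the quantity in brackets in (7.4) the *excess*.

*The market.* Until time $1$, the members of the first team move independently, while those of the second team share one Brownian motion. Let $Z$ be its value at time $1$. If $Z<a$, the game stops.

If $Z\ge a$, the members of the second team separate. Their positions at time $1+s$ are $Z+B_i(s)$, with new independent Brownian motions $B_i$. The first team continues independently. Put
$$s_j=(z/a)^2e^{j/z^2},\qquad0\le j\le J:=\lfloor z^2/\Lambda\rfloor .$$
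The game stops at the first time $1+s_j$ at which some $B_i(s_j)\ge\lambda\sqrt{s_j}$. We call this a *success*. If there is no success, the game stops at time $1+s_J$.

*Success is very likely.* Fix $i$ and write $Y_j=B_i(s_j)/\sqrt{s_j}$. The correlation of $Y_j$ and $Y_k$ is $\varrho=e^{-|j-k|/(2z^2)}$, so $1-\varrho\ge|j-k|/(4z^2)$. Since $\bar\Phi(y)e^{y^2/2}$ decreases and $\lambda\ge z$,
$$\mathbf P(Y_j\ge\lambda,\,Y_k\ge\lambda)\le\mathbf P(Y_j+Y_k\ge2\lambda)=\bar\Phi\Big(\lambda\sqrt{\tfrac2{1+\varrho}}\Big)\le\bar\Phi(\lambda)\,e^{-|j-k|/16}.$$
The count $V=\#\{j:Y_j\ge\lambda\}$ thus satisfies $\mathbf EV^2\le C\,\mathbf EV$. It follows that
$$\mathbf P(V>0)\ge\frac{(\mathbf EV)^2}{\mathbf EV^2}\ge c\,(J+1)\bar\Phi(\lambda)\ge c\,\varepsilon\Lambda^2 .$$
The team has at least $1/(3\varepsilon)$ independent members. Given $Z\ge a$, the probability of no success is therefore at most $e^{-c\Lambda^2}$.

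*The gain from continuing.* On a success at $s=s_j$, the excess is at least
$$a+\lambda\sqrt s-\gamma\sqrt{1+s}\ \ge\ a-\frac{(d-4)\sqrt s}z-\frac\gamma{2\sqrt s}.$$
We have $z/a\le\sqrt s\le(z/a)(1+1/\Lambda)$ and $d\le\Lambda$. So the second term is at most $(d-3)/a$. Since $\gamma/z=1+O(\Lambda/z^2)$, the third is at most $(d+1)/a$. As $a=2d/a$, the excess is at least $2/a$.

Without a success, the excess is at least $B_i(s_J)-\gamma\sqrt{1+s_J}$ for any fixed member $i$. This variable has root mean square $O(z^2)$. By Cauchy–Schwarz, this case costs at most $Cz^2e^{-c\Lambda^2/2}=o(1/a)$ in expectation.

Given $Z\ge a$, the expected excess is thus at least $1/a$. The event $\{Z\ge a\}$ contributes to (7.4) at least
$$\frac{\bar\Phi(a)}a\ge\frac{e^{-d}}{6a^2}\ge\frac{\Lambda^2}{12z}.$$

*The loss from stopping early.* The first team is independent of $Z$. By (4.4), its expected maximum at time $1$ is at least $z-C/z$. By (7.3), the event $\{Z<a\}$ contributes at least $-C\Lambda/z$.

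For small $\varepsilon$ the gain exceeds the loss. This proves (7.4) and completes the proof of Theorem 3. ∎

### 7.4 Consequences

**Corollary 2.** *The least $\gamma_n$ for which a player can ensure $\max_ix_i^t\le\gamma_n\sigma_t$ at all times satisfies*
$$\gamma_n^2=2\ln n+2\ln\ln n+O(\ln\ln\ln n).$$

*Proof.* Take $\varepsilon=1/n$ in the upper bound for $P_4$ and in Section 7.3. ∎

For payoffs that involve only the leading experts, the error in Theorem 2 at the origin can be made $o(\sigma)$.

**Corollary 3.** *Suppose $\varphi$ is admissible and depends only on the $x_{(k)}$ with $1\le k\le\varepsilon n$. Let $\zeta$ be any vector with $\zeta_{(k)}=z(k/n)$ for these $k$, and let $\sigma=\sqrt\tau/2$. Then*
$$-\frac Cz\le\frac{w(\tau,0)-\varphi(\sigma\zeta)}\sigma\le\frac{\ln L+C}z .$$
*For large $n$, some such payoff attains the upper bound to within $O(\ln\ln L)/z$.*

*Proof.* For these payoffs, (2.1) holds with the maximum restricted to $k\le\varepsilon n$. The upper bound then follows from the estimate on $P_2$ and (2.4). Section 7.2 shows that it is attained, to the stated accuracy, by $\varphi(x)=\max_{1\le j\le J}[x_{(\lceil\varepsilon_jn\rceil)}-\sigma z_j]$.

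For the lower bound use independent experts. With independent standard normals $Z_i$, it suffices to show $\mathbf EF\le C/z$, where
$$F=\max_{k\le\varepsilon n}\big[z(k/n)-Z_{(k)}\big].$$
For $0\le s\le z$, (4.3) gives $\bar\Phi(z(k/n)-s)\ge rk/n$ with $r=e^{zs/2}$. When $r\ge2$, the Chernoff bound for the binomial distribution yields
$$\mathbf P(F>s)\le\sum_{k\ge1}e^{-rk/8}\le Ce^{-r/8}.$$
Hence $\int_0^z\mathbf P(F>s)\,ds\le C/z$, and the median of $F$ is at most $C/z$. Since $F$ is $1$-Lipschitz, Gaussian concentration bounds the integral over $s>z$ by $C/z$ as well. ∎

## 8 An Exact Solution

For a fixed quantile, correlations between the experts affect the value at order $\sqrt\tau$. For the median this effect can be computed exactly, and the answer is the same in every even dimension.

**Theorem 4.** *If $n$ is even and $\varphi(x)=x_{(n/2)}$, then $w(\tau,0)=\sqrt{\tau/(2\pi)}$.*

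*Proof.* For the lower bound, split the experts into two equal teams and let a fair coin decide in each round which team gains. Then $\varphi(M^T)=|M_1^T|$, whose mean is asymptotic to $\sqrt{T/(2\pi)}$.

For the upper bound, note that $x_{(n/2)}\le\frac2n\sum_i(x_i)_+$. With $Z$ standard normal, let
$$f(t,y)=\mathbf E\Big(y+\sqrt{1+(T-t)/4}\;Z\Big)_+ .$$
This function is convex in $y$, solves $f_t+\frac18f_{yy}=0$, and satisfies $f(T,y)\ge y_+$. Its derivatives $f_{yyy}$, $f_{ty}$ and $f_{tt}$ are $O(1/(T-t+1))$.

For any market, the increments of $M_i$ have conditional variance at most $\frac14$. Taylor's formula therefore gives
$$\mathbf E(M_i^T)_+\le f(0,0)+O(\ln T)=\frac{\sigma_T}{\sqrt{2\pi}}+O(\ln T).$$
Lemma 1 and (2.4) complete the proof. ∎

We have not determined the exact constant for other fixed quantiles, nor the coefficients of $\ln\ln L$ in Theorem 3.
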